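\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Short Proofs of the Width Bounds for Neural Networks\\ with Coupled Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the neurons of a two-layer ReLU network are initialized in pairs that cancel each other. Munteanu, Omlor, Song and Woodruff [ICML 2022] proved that gradient descent then fits $n$ data points at width $O(\gamma^{-2}\log n)$ under logistic loss, and at width roughly $\lambda^{-2}n^2$ under squared loss. Here $\gamma$ is the separation margin and $\lambda$ the least eigenvalue of the Neural Tangent Kernel. We prove each theorem in under a page, with Hoeffding's inequality as the only outside result. For logistic loss, we read the risk bound off the classical perceptron inequality, without a regret lemma, a reference point or linearized risks. For squared loss, we write a gradient step exactly as a matrix acting on the residual and bound that matrix by one sandwich inequality, without a perturbation lemma or error terms. Both proofs cover the original parameters, and they also allow larger step sizes.
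\end{abstract}

\section{Introduction}

Gradient descent fits wide neural networks to their training data although the objective is not convex. The Neural Tangent Kernel (NTK) of \citet{jgh18} offers an explanation: near its initialization, a wide network behaves like a linear model. Much work has gone into the question of how many hidden neurons $m$ this explanation needs for $n$ data points.

For two-layer ReLU networks and worst case inputs, \citet{mosw22} gave two answers. Their main theorem concerns logistic loss. It shows that $m=O(\gamma^{-2}\log n)$ suffices when the NTK separates the data with margin $\gamma$, where \citet{jt20} had needed roughly $\gamma^{-8}$. Their second convergence theorem concerns squared loss. It shows that $m=O(\lambda^{-2}n^2\log^3 n)$ suffices when the kernel matrix has least eigenvalue $\lambda$, where \citet{sy19} had needed roughly $\lambda^{-4}n^4$. Both theorems use a \emph{coupled} initialization, under which the initial output is zero.

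The original proofs insert this initialization into the earlier analyses and inherit their machinery. We show that this machinery can be left out. We reprove both theorems at full strength, and we use no lemma from \citet{mosw22} or from the analyses on which that paper builds.

\subsection{Related Work}

We are not aware of a later proof of either theorem. The ideas that we borrow come from the following sources.

\textbf{Coupled initialization.}
Cancelling pairs of neurons appear in \citet{cob19} and \citet{d20}. The former work also explains how a large scale makes training nearly linear.

\textbf{Convergence results for logistic loss.}
The margin assumption goes back to \citet{ncs19} and \citet{jt20}. We keep the two probabilistic estimates of the original proof. The first samples a finite separator and is due to \citet{jt20}. The second shows that a large initial scale fixes all activations and is due to \citet{mosw22}. Our convergence argument is the perceptron computation of \citet{n62}. Its lower bound on the distance travelled is also used by \citet{jt20} and by \citet{t22}, in both cases alongside a potential that measures the distance to a reference point. The latter work obtains width roughly $\gamma^{-2}$ for other algorithms, which train both layers. Closest to our computation is the work of \citet{wbty24}. For linear predictors they obtain the bound \eqref{eq:general} below, for every step size, from a reference point that is split into two parts. That bound is theirs, and our computation is a way to reach it without constructing a reference point. Their theorem for networks needs a higher power of $1/\gamma$ in the width. For recent optimization and generalization bounds at polylogarithmic width, see \citet{lwyz26}.

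\textbf{Convergence results for squared loss.}
The induction that alternates between small movement of the weights and decay of the residual is due to \citet{dzps19}. \citet{adhlw19} compare the residual with the linear dynamics of the limiting kernel. Writing a step exactly by means of an averaged Jacobian is a device of \citet{os19}. For smooth activations, \citet{lee19} combine a mean value identity of this kind with the triangle inequality around the limiting kernel. We follow that plan. Our addition is a sandwich inequality that carries it out for the ReLU at the width of \citet{mosw22}. Step sizes as large as ours are known for wider networks \citep{wdw19,os20}. The short proof of \citet{n21} relies on training the output layer, which is fixed here.

\paragraph{Roadmap.}
Section~\ref{sec:problem} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:overview} compares our arguments with the original ones, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:tools} lists two standard probability bounds. The formal statements and complete proofs are in Appendices~\ref{app:logistic} and~\ref{app:squared}, which are independent of each other.

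\section{Problem Formulation and Initialization Scheme}\label{sec:problem}

The data are unit vectors $x_1,\dots,x_n\in\R^d$ with labels $y_1,\dots,y_n$. Let $\phi(z)=\max\{z,0\}$, and give $\phi'(0)$ any fixed value in $[0,1]$. For $W\in\R^{m\times d}$ with rows $w_r$, the output on $x_i$ is
\[
f_i(W)=\kappa\sum_{r=1}^m a_r\,\phi(\ip{w_r}{x_i}),
\]
where $\kappa>0$ is a normalization and the signs $a_r\in\{-1,1\}$ are not trained. The gradient $\nabla f_i(W)$ is the matrix with rows $\kappa a_r\phi'(\ip{w_r}{x_i})x_i$. We write $W_t$ for the iterate at time $t$ and $w_r(t)$ for its rows. Inner products of matrices are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or spectral norm.

\begin{definition}[Coupled initialization with scale $\beta>0$]\label{def:init}
Let $m$ be even. Draw $g_1,g_3,\dots,g_{m-1}$ independently from $\N(0,I_d)$, and fix $a_1,a_3,\dots,a_{m-1}$ arbitrarily. Put $g_{2s}=g_{2s-1}$ and $a_{2s}=-a_{2s-1}$ for $s\in[m/2]$, and put $w_r(0)=\beta g_r$ for $r\in[m]$.
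\end{definition}

Independent random signs are covered by conditioning on them. Since $\phi(z)=z\phi'(z)$, and since the two neurons of a pair cancel, we have
\begin{equation}\label{eq:basic}
f_i(W)=\ip{\nabla f_i(W)}{W}\qquad\text{and}\qquad f_i(W_0)=0 .
\end{equation}

\subsection{Loss Functions}

For each loss we use the normalization of the corresponding formal theorem in \citet{mosw22}.

For \emph{logistic loss}, $y_i\in\{-1,1\}$ and $\kappa=1/\sqrt m$. With $\ell(z)=\ln(1+e^{-z})$, the risk and the update are
\[
R(W)=\frac1n\sum_{i=1}^n\ell(y_if_i(W)),\qquad
W_{t+1}=W_t-\frac{\eta}{n}\sum_{i=1}^n\ell'(y_if_i(W_t))\,y_i\nabla f_i(W_t).
\]

For \emph{squared loss}, $|y_i|\le Y$ for a constant $Y$, and $\kappa=\beta=1$. The residual $e(t)\in\R^n$ has entries $e_i(t)=y_i-f_i(W_t)$. Gradient descent on $\frac12\sum_i(y_i-f_i(W))^2$ reads
\begin{equation}\label{eq:update}
w_r(t+1)=w_r(t)+\eta a_r\sum_{j=1}^n e_j(t)\,\phi'(\ip{w_r(t)}{x_j})\,x_j .
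\end{equation}

\section{Our Results}\label{sec:results}

Table~\ref{tab:results} compares the two pairs of proofs. Statement numbers in \citet{mosw22} refer to the arXiv version. We begin with their main theorem (Theorem~3.1, formally Theorem~E.1) and its assumption.

\begin{ass}\label{ass:margin}
There are $\gamma>0$ and a measurable map $\bar v$ from $\R^d$ to its unit ball such that
\[
\E_{g\sim\N(0,I_d)}\big[\,y_i\ip{\bar v(g)}{x_i}\,\mathbf 1[\ip{g}{x_i}>0]\,\big]\ge\gamma\qquad\text{for all } i\in[n].
\]
\end{ass}

\begin{theorem}[informal version of Theorem~\ref{thm:logistic}]
Under Assumption~\ref{ass:margin}, let $m=\Omega(\gamma^{-2}\log n)$. From a coupled initialization of sufficiently large scale, gradient descent reaches logistic risk $\epsilon$ within $O(\epsilon^{-1}\gamma^{-2}\log^2(1/\epsilon))$ steps.
\end{theorem}

The formal version has the same width, scale, step size and number of steps as the original, including the constants. Its failure probability is $\delta$ in place of $3\delta$.

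\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Proof} & {\bf Loss} & {\bf Width} $m$ & {\bf Step size} $\eta$ & {\bf Convergence argument}\\ \hline\hline
\citet{mosw22} & logistic & $16\gamma^{-2}\ln(2n/\delta)$ & $1$ & regret lemma, reference point\\ \hline
Theorem~\ref{thm:logistic} & logistic & $16\gamma^{-2}\ln(2n/\delta)$ & any & perceptron inequality\\ \hline\hline
\citet{mosw22} & squared & $O(\lambda^{-2}n^2\log^3(n/\delta))$ & $O(\lambda/(mn^2))$ & two kernel lemmas, four terms\\ \hline
Theorem~\ref{thm:squared} & squared & $O(\lambda^{-2}n^2\log(n/\delta))$ & $\le 2/(mn)$ & one sandwich inequality\\ \hline
\end{tabular}
\caption{The original proofs and ours. The parameter $\delta$ controls the failure probability. For logistic loss, the initial scale grows with the step size and the number of steps.}
\label{tab:results}
\end{table}

We next turn to their theorem for squared loss (Theorem~3.6, formally Theorem~H.4).

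\begin{ass}\label{ass:eigen}
The least eigenvalue of the matrix $K\in\R^{n\times n}$ with entries
\[
K_{ij}=\ip{x_i}{x_j}P_{ij},\qquad P_{ij}=\Pr_{g\sim\N(0,I_d)}\big[\ip{g}{x_i}>0,\ \ip{g}{x_j}>0\big],
\]
is at least $\lambda>0$.
\end{ass}

\begin{theorem}[informal version of Theorem~\ref{thm:squared} and Remark~\ref{rem:nolog}]
Under Assumption~\ref{ass:eigen}, let $m=\Omega(\lambda^{-2}n^2)$. From a coupled initialization of scale $1$, gradient descent reaches squared loss $\epsilon$ within $O(\lambda^{-2}n^2\log(n/\epsilon))$ steps at the original step size, and within $O(\lambda^{-1}n\log(n/\epsilon))$ steps at step size $2/(mn)$.
\end{theorem}

\section{Technical Overview}\label{sec:overview}

\subsection{Logarithmic Width for Logistic Loss}

The original proof attaches a linearized risk to every iterate and imports a regret inequality for these risks \citep[Lemma~2.6]{jt20}. That inequality rests on the self-bounding property $|\ell'|\le\ell$ and on $\eta\le1$. The proof then builds a reference point and bounds its linearized risks through a decomposition into three terms. It also uses a lemma on cones to make $\bar v$ invariant under scaling.

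We need none of these steps. The lemma on cones disappears once $\bar v$ is evaluated at $g_r$ and not at $\beta g_r$. When the activations are fixed, gradient descent is a perceptron that adds each example with a weight $q\ge0$. Let $p$ be the margin of the example at that moment, and let $S=\sum q$ be the total weight, which plays the role of the number of mistakes. Novikoff's two estimates of the distance travelled give
\[
(\gamma S/2)^2\le 2\sum qp+\eta S .
\]
In the classical proof $p\le0$, so one discards $\sum qp$ and obtains a bound on $S$. We read the inequality in the other direction, as a lower bound on $\sum qp$. By convexity, the accumulated loss exceeds that of a constant margin $c$ by at most $cS-\sum qp$. The excess is thus bounded by a concave quadratic in $S$, and its maximum is the claimed bound. We never have to estimate $S$.

\subsection{Polynomial Width for Squared Loss}

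The original proof compares the initial kernel with $K$ in one lemma, and the current kernel with the initial one in another. It then splits the change of the output between stable and unstable neurons, introduces a further kernel for the unstable ones, and expands the new loss into four terms that are bounded separately. Bernstein's inequality is applied twice. The fourth term, which is quadratic in the step, forces the small step size.

We use the slope $\sigma\in[0,1]$ of a \emph{chord} of the ReLU, so that a step is exactly $e(t+1)=(I-m\eta K_t)e(t)$. Up to the factor $\ip{x_i}{x_j}$, an entry of $K_t$ is an average over the neurons of products $\sigma\tau$, where $\tau$ is the slope of a tangent. If a neuron has stayed within distance $D$ of its starting point $g$, then
\[
\mathbf 1\big[\ip{g}{x_i}>D,\ \ip{g}{x_j}>D\big]\ \le\ \sigma\tau\ \le\ \mathbf 1\big[\ip{g}{x_i}\ge-D,\ \ip{g}{x_j}\ge-D\big].
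\]
The two outer terms do not depend on the trajectory, and their means are within $D$ of $P_{ij}$. Hoeffding's inequality therefore bounds the sampling error, the drift of the kernel and the discretization error at once. We get $\|K_t-K\|\le\lambda/2$, and the triangle inequality shows that the step is a contraction.

\section{Discussion}\label{sec:discussion}

The two simplifications differ in extent. For logistic loss we retain the probabilistic part of the original proof and replace its convergence analysis. What remains uses only that $\ell$ is convex with $-1\le\ell'\le0$. As in the original formal theorem, the scale $\beta$ is polynomially large, and we claim nothing for $\beta=1$ at this width. For squared loss, the sandwich replaces both kernel lemmas and the entire expansion of the loss, and only the outer induction is retained. Our arguments do not bear on the lower bounds of \citet{mosw22}, nor on the polynomial gaps between those and the upper bounds.

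\appendix
\section*{Appendix}

\section{Probability Tools}\label{app:tools}

\begin{lemma}[\citealp{h63}]\label{lem:hoeffding}
Let $X$ be the average of $k$ independent random variables with values in an interval of length $b$. For $s>0$, each of the events $X\ge\E X+s$ and $X\le\E X-s$ has probability at most $\exp(-2ks^2/b^2)$.
\end{lemma}

\begin{fact}\label{fact:gauss}
A standard Gaussian lies in a given interval of length $b$ with probability at most $2b/5$, since its density is at most $1/\sqrt{2\pi}<2/5$.
\end{fact}

Each of the $m/2$ independent vectors in Definition~\ref{def:init} occurs twice. Lemma~\ref{lem:hoeffding} therefore applies to averages of the form $\frac1m\sum_{r=1}^m h(g_r)$ with $k=m/2$.

\section{Log width under logistic loss}\label{app:logistic}

\begin{theorem}\label{thm:logistic}
Suppose that Assumption~\ref{ass:margin} holds. Let $\delta\in(0,1)$, $\eta>0$ and $c\in\R$, and let $T\ge1$ be an integer. If
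\[
m\ge\frac{16\ln(2n/\delta)}{\gamma^2}\qquad\text{and}\qquad\beta\ge\frac{4\eta(T-1)\,n\sqrt m}{5\delta},
\]
then with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\frac1T\sum_{t=0}^{T-1}R(W_t)\le\ell(c)+\frac{(2c+\eta)^2}{2\gamma^2\eta T}.
\end{equation}
In particular, let $\epsilon\in(0,1)$ and take the parameters of \citet[Theorem~E.1]{mosw22},
\[
\rho=\frac{2\ln(4/\epsilon)}{\gamma},\qquad \eta=1,\qquad T=\Big\lceil\frac{2\rho^2}{\epsilon}\Big\rceil,\qquad \beta=\frac{8\rho^2n\sqrt m}{5\epsilon\delta}.
\]
Then $\frac1T\sum_{t<T}R(W_t)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
\emph{Initialization.} Let $Z_i=y_i\nabla f_i(W_0)$, and let $U$ have rows $a_r\bar v(g_r)/\sqrt m$. These matrices have Frobenius norm at most $1$. With probability at least $1-\delta$, for all $i$ and $r$,
\begin{equation}\label{eq:event}
\ip{Z_i}{U}=\frac1m\sum_{s=1}^m y_i\ip{\bar v(g_s)}{x_i}\,\phi'(\ip{g_s}{x_i})\ge\frac\gamma2
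\qquad\text{and}\qquad
\beta\,|\ip{g_r}{x_i}|>\frac{\eta(T-1)}{\sqrt m}.
\end{equation}
Indeed, the summands lie in $[-1,1]$ and have mean at least $\gamma$. So by Lemma~\ref{lem:hoeffding}, each of the $n$ conditions on the left fails with probability at most $e^{-m\gamma^2/16}\le\delta/(2n)$. By Fact~\ref{fact:gauss}, each of the $nm/2$ distinct conditions on the right fails with probability at most $\delta/(nm)$. Assume \eqref{eq:event} from now on.

\emph{Reduction to a perceptron.} Since $|\ell'|\le1$, a step moves each row by at most $\eta/\sqrt m$. By \eqref{eq:event}, every $\ip{w_r(t)}{x_i}$ keeps its initial sign for $t<T$, so $y_i\nabla f_i(W_t)=Z_i$. Put $\Delta_t=W_t-W_0$. By \eqref{eq:basic} and the update rule, for $t<T$,
\[
p_{it}:=y_if_i(W_t)=\ip{Z_i}{\Delta_t},\qquad
\Delta_{t+1}=\Delta_t+\sum_i q_{it}Z_i,\qquad\text{where } q_{it}:=-\frac\eta n\,\ell'(p_{it})\in\Big[0,\frac\eta n\Big].
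\]

\emph{The perceptron inequality.} All sums below run over $i\in[n]$ and $0\le t<T$. Let $S=\sum_{i,t}q_{it}$. By \eqref{eq:event} we have $\|\Delta_T\|_F\ge\ip{\Delta_T}{U}\ge\gamma S/2$. Also $\|\sum_iq_{it}Z_i\|_F^2\le(\sum_iq_{it})^2\le\eta\sum_iq_{it}$. Expanding $\|\Delta_{t+1}\|_F^2$ and summing over $t$ gives
\[
\frac{\gamma^2S^2}{4}\le\|\Delta_T\|_F^2\le2\sum_{i,t}q_{it}p_{it}+\eta S .
\]
By convexity, $\ell(p_{it})\le\ell(c)-\ell'(p_{it})(c-p_{it})$. Multiplying by $\eta/n$ and summing, we get
\[
\eta\sum_t\big(R(W_t)-\ell(c)\big)\le cS-\sum_{i,t}q_{it}p_{it}
\le\Big(c+\frac\eta2\Big)S-\frac{\gamma^2S^2}{8}\le\frac{(2c+\eta)^2}{2\gamma^2},
\]
where the last step maximizes over $S$. This is \eqref{eq:general}.

For the final claim, the stated $\beta$ is large enough because $T-1\le2\rho^2/\epsilon$. Take $c=\ln(2/\epsilon)$. Then $\ell(c)\le e^{-c}=\epsilon/2$ and $2c+1\le\gamma\rho$, so the right side of \eqref{eq:general} is at most $\epsilon/2+\rho^2/(2T)<\epsilon$.
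\end{proof}

\section{Quadratic width under squared loss}\label{app:squared}

Since $K_{ii}=1/2$, we have $\lambda\le1/2$, and all eigenvalues of the symmetric matrix $K$ lie in $[\lambda,\operatorname{tr}K]=[\lambda,n/2]$.

\begin{theorem}\label{thm:squared}
Suppose that Assumption~\ref{ass:eigen} holds, and let $\delta\in(0,1)$. If
\[
m\ge\frac{16n^2}{\lambda^2}\max\big\{\ln(2n^2/\delta),\,Y\big\}\qquad\text{and}\qquad0<\eta\le\frac{2}{mn},
\]
then with probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:decay}
\|e(t)\|\le(1-m\eta\lambda/2)^t\,\|y\| .
\end{equation}
In particular, $\|e(T)\|^2\le\epsilon$ whenever $T\ge\ln(nY^2/\epsilon)/(m\eta\lambda)$.
\end{theorem}

This contains Theorem~H.4 of \citet{mosw22}, which uses the step size $\eta=\lambda/(4mn^2)$ and asserts the weaker decay $\|e(t)\|^2\le(1-m\eta\lambda/2)^t\|y\|^2$.

\begin{proof}
\emph{Initialization.} Let $D=\lambda/(4n)$ and $\mu_{rij}=\min\{\ip{g_r}{x_i},\ip{g_r}{x_j}\}$, so that $\Pr[\mu_{rij}>0]=P_{ij}$. The minimum equals one of two standard Gaussians. By Fact~\ref{fact:gauss}, it lies in a given interval of length $D$ with probability at most $D$. Hence $\Pr[\mu_{rij}>D]\ge P_{ij}-D$ and $\Pr[\mu_{rij}\ge-D]\le P_{ij}+D$. By Lemma~\ref{lem:hoeffding}, with probability at least $1-2n^2e^{-mD^2}\ge1-\delta$, for all $i$ and $j$,
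\begin{equation}\label{eq:counts}
\frac1m\sum_{r}\mathbf 1[\mu_{rij}>D]\ge P_{ij}-2D
\qquad\text{and}\qquad
\frac1m\sum_{r}\mathbf 1[\mu_{rij}\ge-D]\le P_{ij}+2D .
\end{equation}
Assume \eqref{eq:counts} from now on.

\emph{One step.} Fix $t$, and define the tangent and chord slopes
\[
\tau_{rj}=\phi'(\ip{w_r(t)}{x_j}),\qquad
\sigma_{ri}=\int_0^1\phi'\big(\ip{(1-h)w_r(t)+hw_r(t+1)}{x_i}\big)\,dh ,
\]
both in $[0,1]$. Then $f_i(W_{t+1})-f_i(W_t)=\sum_r a_r\sigma_{ri}\ip{w_r(t+1)-w_r(t)}{x_i}$. Substituting \eqref{eq:update} and using $a_r^2=1$ gives
\begin{equation}\label{eq:step}
e(t+1)=(I-m\eta K_t)\,e(t),\qquad\text{where } (K_t)_{ij}=\ip{x_i}{x_j}\cdot\frac1m\sum_r\sigma_{ri}\tau_{rj}.
\end{equation}

\emph{Induction.} By \eqref{eq:basic} we have $e(0)=y$. Suppose that \eqref{eq:decay} holds up to time $t$. By \eqref{eq:update} and the Cauchy--Schwarz inequality, the distance travelled by any row up to time $t+1$ is at most
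\[
\eta\sqrt n\sum_{k=0}^t\|e(k)\|\le\frac{2\sqrt n\,\|y\|}{m\lambda}\le\frac{2nY}{m\lambda}\le D .
\]
So the segment from $w_r(t)$ to $w_r(t+1)$ lies within distance $D$ of $g_r$. If $\mu_{rij}>D$, then $\sigma_{ri}=\tau_{rj}=1$. If $\mu_{rij}<-D$, then one of the two is $0$. That is,
\begin{equation}\label{eq:sandwich}
\mathbf 1[\mu_{rij}>D]\le\sigma_{ri}\tau_{rj}\le\mathbf 1[\mu_{rij}\ge-D].
\end{equation}
By \eqref{eq:counts}, every entry of $K_t-K$ is at most $2D$ in absolute value, so $\|K_t-K\|\le\|K_t-K\|_F\le2nD=\lambda/2$. The eigenvalues of $m\eta K$ lie in $[m\eta\lambda,1]$. Therefore
\[
\|I-m\eta K_t\|\le\|I-m\eta K\|+m\eta\|K_t-K\|\le1-m\eta\lambda/2,
\]
and \eqref{eq:step} gives \eqref{eq:decay} at time $t+1$. Finally, \eqref{eq:decay} implies $\|e(T)\|^2\le e^{-m\eta\lambda T}nY^2$.
\end{proof}

\begin{remark}\label{rem:nolog}
Theorem~\ref{thm:squared} also holds with $1/\delta$ in place of $\ln(2n^2/\delta)$. For constant $\delta$ this gives width $O(\lambda^{-2}n^2)$ with no logarithm, as in the informal statement of \citet{mosw22}. To see this, let $A_{ij}$ and $B_{ij}$ be the deviations of the two averages in \eqref{eq:counts} from their means. Each has variance at most $1/(2m)$. By Markov's inequality, $\sum_{i,j}(A_{ij}^2+B_{ij}^2)\le n^2D^2$ except with probability $1/(mD^2)\le\delta$. Use this event in place of \eqref{eq:counts}. Then \eqref{eq:sandwich} gives $|(K_t-K)_{ij}|\le D+\max\{|A_{ij}|,|B_{ij}|\}$, so again $\|K_t-K\|_F\le2nD$, and the induction is unchanged.
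\end{remark}

\end{document}
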